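# Stratified Adversarial Robustness with an Unknown Rejection Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier may reject suspicious inputs, at a cost that depends on the application and on the size of the perturbation. Chen et al. (2023) asked for one classifier, trained without knowing this cost, that performs well across rejection losses. We determine how well this can be done. Consider $n$ examples, a class of VC dimension $v$, and the members of the class that an attack fools with probability at most $\eta$. Let $\zeta=\eta+v\log(en/v)/n$. We show that a single learned classifier has expected excess total robust loss $O(\sqrt\zeta)$ against every such member, under every non-increasing rejection loss. The loss may even depend on the input, and in that case the rate is optimal, including its logarithm. For losses that depend only on the perturbation magnitude, we find the trade-off between multiplicative and additive error, up to the logarithm in $\zeta$. For instance, allowing a factor of two reduces the additive error to $O(\zeta\log(2/\zeta))$. We also characterize the families of unknown threat models against which every VC class can be learned with rejection.

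## 1. Introduction

Rejection is a natural defense against adversarial examples, but it has a cost. A system that refuses barely perturbed inputs can be shut down by a very weak attacker. Chen et al. (2023) modeled this with a *rejection loss* that is non-increasing in the perturbation magnitude. They also stressed that this loss is not known during training, so one classifier has to serve many losses.

Their defense, consistent prediction-based rejection (CPR), rejects a band around the decision boundary of a base classifier. Their analysis bounds its robust error curve in terms of that base classifier, and the band width that is best at one point of the curve need not be best at another. The analysis does not say whether a classifier learned from data can compete, under every loss, with a classifier tuned to that loss. They also left open the case of losses that depend on the input.

The difficulty is that different losses ask for conflicting behavior. Accepting more perturbations of one example can expose a nearby example of another class to an undetected attack. We show that this conflict is limited, and we measure it. Our contributions are as follows:

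- For losses that depend on the perturbation magnitude, we give a learner that competes with the lower envelope of the competitors' robust error curves. We prove a nearly matching lower bound across approximation factors (Theorem 1).
- We give a learner that handles all input-dependent losses, with no post-processing and no reduction in radius. Its regret is optimal up to a constant factor (Theorems 2 and 3).
- We show that every VC class can be learned with rejection against an unknown threat model from a given family if and only if the family has finite *breadth*. We also find the optimal dependence on the breadth (Theorems 2 and 3).

### 1.1 Related Work

Tramèr (2022) related robust detection to robust classification at half the radius. Chen et al. (2023) extended one direction of this relation to the stratified setting. Both results transform a given classifier for a given budget. Stutz et al. (2020) used rejection empirically against attacks not seen in training.

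For one known perturbation map and no rejection, VC classes are robustly learnable (Montasser et al., 2019). Montasser (2026) and Hanneke and Shaeiri (2026) obtained sample complexity linear in the VC dimension by bagging. We use the half-sample bagging rule and the leave-one-out argument of the latter paper.

Unknown perturbation sets have been studied with attack oracles (Montasser et al., 2021). The closest model to ours is that of Lechner et al. (2023), who consider a known family of perturbation types. Their positive results use an attack oracle, or abstention with further assumptions on the hypothesis class. Balcan et al. (2023) obtain reliability from the agreement region of the version space, which can have small mass. Bhattacharjee and Chaudhuri (2021) prove asymptotic consistency for input-dependent robustness regions. Our bounds are finite-sample, hold for every VC class, and use no attack oracle.

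Goldwasser et al. (2020) obtain a similar square-root trade-off using unanimous ensembles, in a model where the learner sees the attacked test set. Omnipredictors (Gopalan et al., 2022) also serve many losses, but are post-processed for each loss.

We borrow two further ideas. Our grid of error levels is the usual one for approximate Pareto curves (Papadimitriou and Yannakakis, 2000). Our committee argument extends the stable lottery argument of Cheng et al. (2019) from rankings to set families of bounded breadth.

## 2. Stratified Robustness with Unknown Losses

**Notations.** Let $(\mathcal X,d)$ be a metric space with closed balls $\mathcal N(x,r)$, and let $\mathcal Y$ be a finite label set. We take $\mathcal X$ countable (for example, vectors with rational coordinates), so that no measurability issues arise. A selective classifier is a map $f:\mathcal X\to\mathcal Y\cup\{\bot\}$. It is *correct* at $(z,y)$ if $f(z)=y$, and *wrong* if $f(z)\notin\{y,\bot\}$. Examples are drawn i.i.d. from a distribution $\mathcal D$. Logarithms are natural unless a base is shown.

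**Review.** Fix a budget $\epsilon>0$. A *rejection loss* is a function $\ell(r,x)\in[0,1]$ that is non-increasing in $r$. We call it *magnitude-only* if it does not depend on $x$. The total robust loss of Chen et al. (2023) is

$$L_\epsilon(f;\ell)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{z\in\mathcal N(x,\epsilon)}\Big[\mathbf 1\{f(z)\notin\{y,\bot\}\}\ \vee\ \mathbf 1\{f(z)=\bot\}\,\ell(d(x,z),x)\Big].$$

Its value for the *step loss* $\mathbf 1\{r\le\alpha\epsilon\}$ is written $s_f(\alpha)$. The function $s_f$ on $[0,1]$ is the *robust error curve*.

**Competitors.** Let $\mathcal G$ be a class of selective classifiers. It has *dimension at most $v$* if the two set systems

$$\big\{\{(z,y):g\text{ is correct at }(z,y)\}:g\in\mathcal G\big\},\qquad \big\{\{(z,y):g\text{ is wrong at }(z,y)\}:g\in\mathcal G\big\}$$

have VC dimension at most $v$. For binary classifiers that never reject, this is the usual VC dimension. The dimension is finite for confidence-thresholded ReLU networks of a fixed architecture. It is also finite for their exact CPR versions over all $\ell_2$ or $\ell_\infty$ band widths, since these families are semi-algebraic.

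The *undetected error* of $g$ is

$$R^{\rm und}_\epsilon(g)=\Pr_{(x,y)\sim\mathcal D}[\exists z\in\mathcal N(x,\epsilon):g(z)\notin\{y,\bot\}].$$

We compete with every $g\in\mathcal G$ whose undetected error is at most a given $\eta\in[0,1]$. Its rejection rate and total robust loss may be arbitrary. Throughout, $1\le v\le n$ and

$$\psi=\frac{v\log(en/v)}n,\qquad \zeta=\eta+\psi,\qquad \zeta_0=\eta+\frac vn .$$

**Requirements and Menus.** Unknown losses and unknown threat models have a common description. A *requirement* is a pair $(I,O)$ with $I\subseteq O\subseteq\mathcal X$. A classifier *meets* it at an example $(x,y)$ if it is correct for $y$ throughout $I$ and is nowhere wrong on $O$.

**Definition 1.** A *menu* assigns a nonempty set $\mathcal M(x)$ of requirements to each $x$, and is of one of two kinds.

- *Outer-fixed:* for each $x$, all requirements share one outer set $O(x)$. The *free set* of $(I,O)$ is $I$, and the *base requirement* is $(\emptyset,O(x))$.
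- *Inner-fixed:* for each $x$, all requirements share one inner set $I(x)$. The free set of $(I,O)$ is $O$, and the base requirement is $(I(x),I(x))$.

The *base error* of $g$ is the probability that it fails the base requirement. We say that $g$ *beats* $f$ at $(x,y)$ if $g$ meets some requirement in $\mathcal M(x)$ that $f$ fails. We write $\mathrm{Adv}(g,f)$ for the probability of this event under $\mathcal D$.

**Definition 2.** The *breadth* of a family of sets is the supremum of the $m$ for which there are members $W_1,\dots,W_m$ and points $z_1,\dots,z_m$ with $z_i\in W_j$ exactly when $i=j$. The breadth of a menu is the supremum over $x$ of the breadth of its free sets at $x$.

A nested family has breadth at most one, and a union of $w$ nested families has breadth at most $w$. We use two menus.

- The *loss menu* has outer set $\mathcal N(x,\epsilon)$, and inner sets $\emptyset$ and $\mathcal N(x,r)$ for $0\le r\le\epsilon$. It has breadth one, and its base error is $R^{\rm und}_\epsilon$.
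- A *threat family* $\mathcal F$ assigns to each $x$ a family $\mathcal F(x)$ of sets containing $x$, with $\{x\}\in\mathcal F(x)$. Its menu is $\{(\{x\},W):W\in\mathcal F(x)\}$, and its base error is the clean error $\Pr[g(x)\ne y]$. A *threat model* from $\mathcal F$ is any map $U$ with $U(x)\in\mathcal F(x)$. The robust error with detection, $R_U^{\rm rej}(f)$, is the probability of failing $(\{x\},U(x))$.

**Lemma 1.** *For the loss menu, $L_\epsilon(f;\ell)\le L_\epsilon(g;\ell)+\mathrm{Adv}(g,f)$ for every rejection loss $\ell$. For the menu of a threat family, $R^{\rm rej}_U(f)\le R^{\rm rej}_U(g)+\mathrm{Adv}(g,f)$ for every threat model $U$ from the family.*

The proof is in Appendix A.1.

## 3. Theoretical Analysis

A learner receives the examples, $\mathcal G$, $\eta$, and the budget or menu. It never receives the loss or the threat model used for evaluation. It may be randomized, but the classifier $\hat f$ that it returns is deterministic. We ask two questions.

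**Q1.** *How closely can one learned classifier follow the best robust error at every point of the curve?*

**Q2.** *What is possible when the loss, or the threat model, also varies with the input?*

For $0<\zeta\le1$ and $K>1$, define

$$\Gamma(K,\zeta)=\zeta\cdot\frac{\log\big(1+(K-1)/\sqrt\zeta\big)}{\log K},\qquad\text{and}\qquad \Gamma(1,\zeta)=\sqrt\zeta .$$

**Theorem 1.**

*(a) Let $\mathcal G$ have dimension at most $v$, and let $\zeta\le1$ and $K\ge1$. There is a learner using $n$ examples such that, for every $\mathcal D$, every magnitude-only loss $\ell$, and every $g\in\mathcal G$ with $R^{\rm und}_\epsilon(g)\le\eta$,*

$$\mathbb E\,L_\epsilon(\hat f;\ell)\le K\,L_\epsilon(g;\ell)+150\,\Gamma(K,\zeta).$$

*(b) Let $v\ge8$ and $1\le K\le\zeta_0^{-1/2}$. There is a binary class of dimension at most $v$ on the line, with $\epsilon=1$, for which the following holds. If a learner guarantees $\mathbb E\,L_\epsilon(\hat f;\ell)\le K L_\epsilon(g;\ell)+\rho$ for all such $\mathcal D$ and $g$ and all step losses, then*

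$$\rho\ge2^{-14}\,\Gamma(K,\zeta_0).$$

**Proof Sketch.** Fix a grid of error levels, with spacing determined by $K$. For each level, choose the competitor whose empirical curve stays below that level longest. Accept a label whenever one of the chosen classifiers proposes it and none proposes another. This follows their lower envelope, at the price of adding their undetected errors. Bagging transfers the guarantee to new examples. In the lower bound, each level forces the learner to sacrifice a different set of mass about $\zeta_0$. Complete proofs are in Appendices A.3 and A.4. ∎

**The Price of Not Knowing the Loss.** For $K=1$ the regret is $O(\sqrt\zeta)$. For $K=2$ the additive term is $O(\zeta\log(2/\zeta))$, which is nearly $v/n$ when $\eta=0$. When $\psi\le\eta$, the two bounds agree up to constants. Part (b) also shows that a restriction on $\eta$ is necessary: for constant $\eta$, the regret at $K=1$ does not vanish with more data.

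The next theorem answers Q2 by comparing classifiers example by example.

**Theorem 2.** *Let $\mathcal G$ have dimension at most $v$, and let a menu have breadth at most an integer $w\ge1$. Let $\mathcal G_\eta$ be the members of $\mathcal G$ with base error at most $\eta$ under $\mathcal D$.*

*(a) There is a learner using $n$ examples such that, for every $\mathcal D$ and every $g\in\mathcal G_\eta$,*

$$\mathbb E\,\mathrm{Adv}(g,\hat f)\le33\sqrt{w\zeta}.$$

*(b) For $\beta\in(0,1)$, there is a learner using $n\lceil8\log(wn/\beta)\rceil$ examples such that, for every $\mathcal D$, with probability at least $1-\beta$,*

$$\sup_{g\in\mathcal G_\eta}\mathrm{Adv}(g,\hat f)\le133\sqrt{w\zeta}.$$

**Proof Sketch.** At a given example, at most $w$ out of any $k+1$ classifiers can provide protection that the others jointly lack. By the minimax theorem, there is a random committee of size $k$ to which no competitor adds protection on more than a $w/(k+1)$ fraction of the sample, in expectation. Combining and bagging the members costs $O(k\zeta)$, so we take $k$ of order $\sqrt{w/\zeta}$. The complete proof is in Appendix A.5. ∎

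**One Classifier for All Losses.** By Lemma 1, part (b) gives one classifier that, with probability at least $1-\beta$, satisfies

$$L_\epsilon(\hat f;\ell)\le\inf_{g\in\mathcal G:\ R^{\rm und}_\epsilon(g)\le\eta}L_\epsilon(g;\ell)+133\sqrt\zeta\qquad\text{for all rejection losses }\ell(r,x).$$

The loss and the competitor may both be chosen after seeing $\hat f$.

Our last theorem shows that the rate in Theorem 2(a) cannot be improved.

**Theorem 3.** *Let $2\le v\le n$, $\eta\in[0,1]$, and let $w\ge1$ be an integer.*

*(a) There is a binary class of dimension at most $v$ on the line, with $\epsilon=1$, such that for every learner there are $\mathcal D$, a rejection loss $\ell$, and a member $g$ with $R^{\rm und}_\epsilon(g)\le\eta$ satisfying*

$$\mathbb E\,L_\epsilon(\hat f;\ell)-L_\epsilon(g;\ell)\ge2^{-14}\min\{1,\sqrt\zeta\}.$$

*(b) There are a threat family of breadth at most $w$ and a binary class of dimension at most $v$ such that for every learner there are $\mathcal D$, a threat model $U$, and a member $g$ of clean error at most $\eta$ satisfying*

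$$\mathbb E\,R_U^{\rm rej}(\hat f)-R_U^{\rm rej}(g)\ge2^{-14}\min\{1,\sqrt{w\zeta}\}.$$

*(c) For every threat family of infinite breadth, there is a binary class of dimension at most two with the following property. For every learner and every sample size, there are $\mathcal D$, $U$ and a member $g$ with $R_U^{\rm rej}(g)=0$ and $\mathbb E\,R_U^{\rm rej}(\hat f)\ge1/3$.*

**Proof Sketch.** The learner must decide which rare examples to sacrifice in order to protect frequent ones. The sacrifices that matter form hidden lines over a finite field. Many other lines also miss the sample, and this produces the logarithm. The complete proof is in Appendix A.6. ∎

**Condition for Robustness to Unseen Attacks.** Theorems 2 and 3(c) give a characterization. For $\eta=0$, every class of finite dimension can be learned with vanishing regret against a threat family if and only if the family has finite breadth. For example, the $\ell_0$, $\ell_1$, $\ell_2$ and $\ell_\infty$ balls of all radii have breadth at most four. The centered ellipses in the plane have infinite breadth.

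## 4. Proposed Defense

Both learners average over half-samples. Let $S$ be the training sequence, and let $S_T$ be its subsequence indexed by $T$. Put

$$N=n+1,\qquad t=2\eta N+\log N .$$

A *candidate for $S_T$* is a member of $\mathcal G$ that fails the base requirement on at most $t$ examples of $S_T$. Every choice made for $S_T$ is a fixed function of that subsequence and of the parameters. If there is no candidate, we use the classifier that always rejects.

### 4.1 Following the Lower Envelope

This learner uses the base requirement of the loss menu. Replace $\mathcal G$ by its closure in the compact product space $(\mathcal Y\cup\{\bot\})^{\mathcal X}$. The closure has the same restrictions to finite sets, so it has the same dimension. Replace $K$ by $\max\{K,1+\sqrt\zeta\}$, and set

$$H=\Gamma(K,\zeta)/\zeta,\quad \lambda=K^{1/3},\quad \kappa=\min\{1,\lambda-1\},\quad k=\lceil6H\rceil,$$

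$$\tau_0=0,\qquad \tau_{j}=\lambda\tau_{j-1}+\zeta/\kappa .$$

For an initial segment $A$ of $[0,\epsilon]$, the *$A$-requirement* at $x$ is $(\{z:d(x,z)\in A\},\mathcal N(x,\epsilon))$. Let $\mathcal C_j(S_T,A)$ be the set of candidates that fail it on at most $\tau_jN$ examples of $S_T$.

A failure is witnessed at a single point, so these sets are closed. They are also nested in $A$. By compactness, the nonempty ones have a common member.

> **Algorithm 1.**
> 1. For each $T\subseteq[n]$ and $j\in[k]$, choose a candidate $g_j(S_T)$ that lies in every nonempty $\mathcal C_j(S_T,A)$.
> 2. Draw one threshold $\theta$ uniformly from $(0,1)$.
> 3. A label $y$ is *nominated* at $z$ if $\Pr_T[g_j(S_T)(z)=y]\ge\theta$ for some $j$, where $T$ is a uniform subset of $[n]$.
> 4. At $z$, output the nominated label if there is exactly one. Otherwise reject.

### 4.2 Bagged Committees

In a list $g_0,\dots,g_k$, call an index $j$ *pivotal* at $(x,y)$ if there is a point with two properties:

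- it lies in the free set of a requirement in $\mathcal M(x)$ met by $g_j$;
- it lies in no free set of a requirement in $\mathcal M(x)$ met by any $g_{j'}$ with $j'\ne j$.

**Lemma 2.** *Let the menu have breadth at most $w$. For any finite nonempty set $\mathcal C$ of classifiers and any list of at most $N$ examples, there is a distribution $\nu$ on $\mathcal C^k$ with the following property. For every $g_0\in\mathcal C$, when $(g_1,\dots,g_k)\sim\nu$, the expected number of examples at which $0$ is pivotal is at most $wN/(k+1)$.*

A committee $(g_1,\dots,g_k)$ votes as follows. For an outer-fixed menu, it outputs $y$ when $y$ is the only label proposed by its members. For an inner-fixed menu, it outputs $y$ when every member proposes $y$. Otherwise it rejects.

> **Algorithm 2** (for finite $\mathcal G$).
> 1. Set $k=\max\{1,\lfloor\frac12\sqrt{w/\zeta}\rfloor\}$.
> 2. For each $T\subseteq[n]$, obtain $\nu(S_T)$ by applying Lemma 2 to $S_T$ and its candidates.
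> 3. At $z$, output $y$ if the committee outputs $y$ with probability greater than $1/2$, over a uniform $T$ and a committee from $\nu(S_T)$. If there is no such $y$, reject.

Appendix A.5 proves Lemma 2 and extends the learner to infinite classes.

## 5. Conclusion and Discussion

A selective classifier need not be trained for a particular rejection loss. Against competitors that are rarely fooled, one classifier serves all losses, and we have determined the optimal regret for input-dependent losses. Rejection can also compensate for an unknown threat model, for every VC class, exactly when the threat family has finite breadth.

**Limitations & Future Work.** Our results are statistical. The learners are not computationally efficient, the constants are not optimized, and we report no experiments. The two sides of Theorem 1 differ by the logarithm in $\psi$. The simultaneous guarantee in Theorem 2(b) uses logarithmically more examples than the optimal guarantee in Theorem 2(a). Closing these gaps, and finding efficient versions for specific classes, remain open.

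## References

Balcan, M.-F., Hanneke, S., Pukdee, R., and Sharma, D. Reliable learning in challenging environments. *NeurIPS*, 2023.

Bhattacharjee, R. and Chaudhuri, K. Consistent non-parametric methods for maximizing robustness. *NeurIPS*, 2021.

Chen, J., Raghuram, J., Choi, J., Wu, X., Liang, Y., and Jha, S. Stratified adversarial robustness with rejection. *ICML*, 2023.

Cheng, Y., Jiang, Z., Munagala, K., and Wang, K. Group fairness in committee selection. *EC*, 2019.

Goldwasser, S., Kalai, A. T., Kalai, Y. T., and Montasser, O. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. Omnipredictors. *ITCS*, 2022.

Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Lechner, T., Pathak, V., and Urner, R. Adversarially robust learning with uncertain perturbation sets. *NeurIPS*, 2023.

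Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

Montasser, O., Hanneke, S., and Srebro, N. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.

Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

Sauer, N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Stutz, D., Hein, M., and Schiele, B. Confidence-calibrated adversarial training: Generalizing to unseen attacks. *ICML*, 2020.

Tramèr, F. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

---

# Supplementary Material

Appendices A.1 and A.2 contain preliminary facts. Appendices A.3 and A.4 prove Theorem 1, and Appendices A.5 and A.6 prove Theorems 2 and 3.

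## A. Proofs

### A.1 Proof of Lemma 1

The claim for threat families is immediate from the definitions. For the loss menu, it suffices to show that the loss of $f$ is at most that of $g$ at any example $(x,y)$ where $g$ does not beat $f$.

If $g$ is wrong somewhere in $\mathcal N(x,\epsilon)$, its loss is one. Otherwise $g$ meets the base requirement, which is in the menu, so $f$ meets it too. Suppose $f$ rejects a point at distance $r\le\epsilon$. Then $f$ fails $(\mathcal N(x,r),\mathcal N(x,\epsilon))$, and hence so does $g$. Thus $g$ rejects a point at distance at most $r$, and its loss is at least $\ell(r,x)$. ∎

### A.2 Tools for Leave-One-Out Bounds

Sauer's lemma (Sauer, 1972) states that a set system of VC dimension at most $v\le N$ has at most $(eN/v)^v$ patterns on at most $N$ points. The function $v\log(eN/v)$ increases in $v$ on $[1,N]$, and $\log(eN/v)/N$ decreases in $N\ge v$. Therefore

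$$1+\log N\le v\log(eN/v)\le N\psi.\tag{1}$$

In the upper bounds, we draw $S=((x_i,y_i))_{i\in[N]}$ and let $\hat f_{-i}$ be trained without example $i$. The expected loss on a new example equals the expected average loss of $\hat f_{-i}$ on example $i$.

Call $S$ *good for $g$* if $g$ fails the base requirement on at most $t$ of its examples. In that case $g$ is a candidate for every $S_T$. If $g$ has base error at most $\eta$, the exponential Markov inequality gives

$$\Pr[S\text{ is not good for }g]\le e^{-t}(1+(e-1)\eta)^N\le1/N\le\zeta.\tag{2}$$

**Lemma 3.** *Let $T$ be a uniform subset of $[N]$. Let $X\in\{0,1\}^N$ be a random vector, arbitrarily dependent on $T$, that takes at most $\Pi$ values. For $0<\kappa\le1$,*

$$\mathbb E\sum_{i\notin T}X_i\le(1+\kappa)\,\mathbb E\sum_{i\in T}X_i+\frac{3\log\Pi}\kappa .$$

*Proof.* Put $\xi_i=1$ if $i\notin T$, and $\xi_i=-(1+\kappa)$ otherwise. These variables are independent, have mean $-\kappa/2$, and lie in an interval of length at most three. Hoeffding's lemma gives

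$$\mathbb E\,e^{\kappa\xi_i/3}\le e^{-\kappa^2/6+\kappa^2/8}\le1.$$

Hence $\mathbb E\exp(\frac\kappa3\sum_iu_i\xi_i)\le1$ for each fixed $u\in\{0,1\}^N$. Summing over the possible values of $X$ gives $\mathbb E\exp(\frac\kappa3\sum_iX_i\xi_i)\le\Pi$. Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 1(a)

**Parameters.** The number $H=\Gamma(K,\zeta)/\zeta$ solves

$$\frac{K^H-1}{K-1}=\zeta^{-1/2},\tag{3}$$

where the left side is read as $H$ when $K=1$. Thus $H\ge1$. By convexity of $K\mapsto K^H$, the left side is non-decreasing in $K$, so $H$ is non-increasing in $K$.

We first treat $K\ge1+\sqrt\zeta$. Then $H\ge\log2/(3\log\lambda)\ge\log 2/(3(\lambda-1))$, and so

$$1/\kappa\le5H,\qquad k\le7H.\tag{4}$$

Also $\lambda^k\ge K^{2H}\ge1+(K-1)^2/\zeta\ge1+\kappa(\lambda-1)/\zeta$. Consequently

$$\tau_k=\frac\zeta\kappa\cdot\frac{\lambda^k-1}{\lambda-1}\ge1.$$

**Reduction to one requirement.** For $u\in[0,1)$, let $A_u=\{r\in[0,\epsilon]:\ell(r)>u\}$, which is an initial segment. The loss at an example exceeds $u$ exactly when the $A_u$-requirement fails. By integrating over $u$, it suffices to prove the bound for the probability of failing one fixed $A$-requirement.

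Fix a sample $S$ that is good for $g$. Let $F$ be the number of its examples on which $g$ fails the $A$-requirement.

**Choosing a level.** Set

$$F'=\min\Big\{F,\ \frac{(1+\kappa)F}2+\frac{\log N}{4\kappa}\Big\}.$$

For uniform $T\subseteq[N]$, the number of failures of $g$ on $S_T$ is $\mathrm{Bin}(F,1/2)$. Since $\sqrt{(F\log N)/2}\le\kappa F/2+\log N/(4\kappa)$, Hoeffding's inequality shows that this number exceeds $F'$ with probability at most $1/N$.

Let $j\in[k]$ be the least index with $\tau_jN\ge F'$. It does not depend on $T$, and

$$\tau_jN\le\lambda F'+\frac{N\zeta}\kappa\le\frac{\lambda^2F}2+\frac{\log N}{2\kappa}+\frac{N\zeta}\kappa .$$

For the last step, use $F'\le F$ when $\lambda\ge2$, and $1+\kappa=\lambda$ when $\lambda<2$.

With probability at least $1-1/N$, the set $\mathcal C_j(S_T,A)$ contains $g$, and therefore contains $g_j(S_T)$. By (1), the expected number of failures of $g_j(S_T)$ on $S_T$ is at most

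$$\tau_jN+1\le\frac{\lambda^2F}2+\frac{2N\zeta}\kappa.\tag{5}$$

**Missing correct labels.** Define

$$\pi_i=\max_{z:\ d(x_i,z)\in A}\ \Pr_T\big[g_j(S_T)(z)\ne y_i\ \big|\ i\notin T\big].$$

If $A$ is empty, set $\pi_i=0$. Otherwise the maximum is attained, because the probability takes finitely many values.

Fix a maximizer $z_i$ for each $i$, and let $X_i=\mathbf 1\{g_j(S_T)(z_i)\ne y_i\}$. The points $z_i$ do not depend on $T$, so Sauer's lemma and (1) give $\log\Pi\le N\psi$. Lemma 3 and (5) yield

$$\sum_i\pi_i=2\,\mathbb E\sum_{i\notin T}X_i\le(1+\kappa)\Big(\lambda^2F+\frac{4N\zeta}\kappa\Big)+\frac{6N\psi}\kappa\le KF+\frac{14N\zeta}\kappa.\tag{6}$$

**Nominated wrong labels.** For each $l\in[k]$, define

$$\omega_{il}=\max_{z\in\mathcal N(x_i,\epsilon)}\Pr_T\big[g_l(S_T)\text{ is wrong at }(z,y_i)\ \big|\ i\notin T\big].$$

Fix maximizers again, and let $X_i$ indicate that $g_l(S_T)$ is wrong there. Since $g_l(S_T)$ is a candidate, $\sum_{i\in T}X_i\le t$. Lemma 3 with its parameter equal to one gives

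$$\sum_i\omega_{il}\le2(2t+3N\psi)\le10N\zeta.\tag{7}$$

**Conclusion.** If $\hat f_{-i}$ fails the $A$-requirement at example $i$, one of two things happens:

- the label $y_i$ is not nominated at some point of the inner set, which implies $\theta>1-\pi_i$;
- another label is nominated somewhere in $\mathcal N(x_i,\epsilon)$, which implies $\theta\le\omega_{il}$ for some $l$.

The failure probability over $\theta$ is thus at most $\pi_i+\sum_l\omega_{il}$. Average over $i$ and $S$, and use (2), (4), (6) and (7). The expected failure probability of $\hat f$ is at most

$$K\,\frac{\mathbb EF}N+\frac{14\zeta}\kappa+10k\zeta+\zeta\le K\,\frac{\mathbb EF}N+141\,\Gamma(K,\zeta).$$

Since $\mathbb EF/N$ is the failure probability of $g$, this proves the claim for $K\ge1+\sqrt\zeta$.

For smaller $K$, the algorithm uses $K'=1+\sqrt\zeta$. The larger factor adds at most $\sqrt\zeta\le2\Gamma(K',\zeta)$ to the loss, and $\Gamma(K',\zeta)\le\Gamma(K,\zeta)$. ∎

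### A.4 Proof of Theorem 1(b)

Put

$$H=\Gamma(K,\zeta_0)/\zeta_0,\quad m=\max\{1,\lfloor H/8\rfloor\},\quad P=\zeta_0/256,\quad R=\lceil4K\rceil.$$

Since $m\ge H/16$, it suffices to prove $\rho>mP/4$. For $j\in[m]$, define masses recursively by

$$\Sigma_j=2\sum_{i<j}M_i,\qquad M_j=4(K-1)\Sigma_j+8KmP,$$

and let $\Sigma_{m+1}=2\sum_{i\le m}M_i$. Because $1+8(K-1)\le K^8$, we have $\Sigma_{j+1}\le K^8\Sigma_j+16KmP$. Hence

$$\Sigma_{m+1}+mP\le17\,mP\sum_{i=0}^{m-1}K^{8i+1}\le1.\tag{8}$$

For $m=1$, the last inequality follows from $K\le\zeta_0^{-1/2}$ and $\zeta_0\le1$. For $m\ge2$ we have $8m\le H$. By (3), both $m$ and the displayed sum are then at most $\sum_{i=0}^{8m-1}K^i\le\zeta_0^{-1/2}$.

**The distributions.** Let $\alpha_i=i/(2m+2)$ for $0\le i\le m+1$. A *gadget of level $i\in[m]$* consists of three rational points:

- a point $a$ with label 1;
- a point $b=a+1+\alpha_i$ with label 0;
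- a point $c=a-1-\alpha_{i+1}$ with label 0.

Distinct gadgets are at distance at least ten. At level $i$, the points $a$ share mass $M_i$ equally, and so do the points $c$. The points $b$ have total mass $P$, placed in one of two ways.

- *If $\eta\ge v/n$:* each level has one gadget, which is unmarked. Its point $b$ has mass $P\le\eta$.
- *If $\eta<v/n$:* each level has $J=\lfloor v/8\rfloor$ groups of $R$ gadgets. One gadget in each group is *marked*, uniformly and independently. Its point $b$ has mass $P/J\le1/(8n)$. The other points $b$ have mass zero.

The remaining mass, which is nonnegative by (8), is placed on a distant point $o$ with label 0.

**The class.** For $0\le j\le m$, the classifier $g_j$ labels all points $a,b,c$ correctly and gives label 0 to $\mathcal N(o,1)$. In every gadget of level at least $j$, it also gives label 0 to $\mathcal N(c,\alpha_j)$ and label 1 to $\mathcal N(a,\alpha_j)$. The one exception is that the ball around $a$ is omitted in marked gadgets of level exactly $j$. It rejects everywhere else. The class consists of all $g_j$ for all markings.

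The only possible undetected errors of $g_j$ are at the points $b$ of unmarked gadgets of level $j$. So $R_1^{\rm und}(g_j)\le\eta$ in both cases. Moreover,

$$s_{g_0}(0)=0,\qquad s_{g_j}(\alpha_j)\le\Sigma_j+M_j/R+mP\quad(j\ge1).\tag{9}$$

To bound the dimension in the second case, index the class by $j$ and a vector in $[R]^J$ giving the marks at level $j$. For a fixed vector, the set of $j$ with $g_j(z)=y$ is an interval. So $u$ labeled points receive at most $2u+1$ patterns as $j$ varies.

Each labeled point is affected by at most one position in $[J]\times[R]$. If $u_l$ of the points concern group $l$, the mark vectors fall into at most $\prod_l(u_l+1)\le(1+u/J)^J$ equivalence classes. For $u=8J$, the number of patterns is at most $(16J+1)9^J<2^{8J}$.

With binary labels, being wrong at $(z,y)$ means being correct at $(z,1-y)$. The dimension is therefore at most $v$. In the first case, the bound $2u+1$ alone gives dimension at most two.

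**Conflicts.** Say that a labeled point $x$ *survives* under $f$ if $f$ meets $(\{x\},\mathcal N(x,1))$ there. A point that does not survive is an error at every $\alpha$.

Suppose that $x$ survives, that $x'$ has the opposite label, and that $|x-x'|\le1+\alpha_j$. Some point lies within distance $1$ of $x$ and within distance $\alpha_j$ of $x'$. That point cannot receive the label of $x'$, so $x'$ is an error at $\alpha_j$.

In a gadget of level below $j$, if $a$ and $c$ both survive then both are errors at $\alpha_j$. Otherwise one of them is already an error at $\alpha=0$. In a gadget of level $j$, if $b$ survives then $a$ is an error at $\alpha_j$. Let $\phi_j(f)$ be the fraction of level-$j$ gadgets whose point $b$ does not survive. We obtain

$$s_f(\alpha_j)\ge\Sigma_j+(1-\phi_j(f))M_j-s_f(0).\tag{10}$$

**The cost of sacrifices.** From now on, expectations include the random marks. We claim that

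$$\mathbb E\,s_{\hat f}(0)\ge P\sum_{j=1}^m\big(\mathbb E\,\phi_j(\hat f)-\tfrac14\big).\tag{11}$$

This is immediate in the first case. In the second, fix a group, and modify the training distribution by moving the mass of its marked point $b$ to $o$. The law of the sample changes by at most $1/8$ in total variation, and it becomes independent of that group's mark.

Under the modified law, the probability that the marked $b$ does not survive equals the expected fraction of the group's points $b$ that do not survive. Under the original law, these quantities differ by at most $1/4$. Summing over groups proves (11).

**Conclusion.** Suppose $\rho\le mP/4$. Comparison with $g_0$ gives $\mathbb E\,s_{\hat f}(0)\le\rho$. By (11), some $j$ has $\mathbb E\,\phi_j(\hat f)\le1/2$. Comparison with $g_j$, together with (9) and (10), gives

$$\Sigma_j+M_j/2-\rho\le K\Sigma_j+M_j/4+KmP+\rho .$$

Thus $M_j\le4(K-1)\Sigma_j+6KmP$, which contradicts the definition of $M_j$. ∎

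### A.5 Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Fix an example and a list $g_0,\dots,g_k$. Each pivotal index $j$ supplies a free set $W_j$ and a point $z_j\in W_j$. By definition, $z_j\notin W_{j'}$ for every other pivotal index $j'$. So at most $w$ indices are pivotal.

Consider the finite zero-sum game in which the maximizer chooses $g_0\in\mathcal C$ and the minimizer chooses $(g_1,\dots,g_k)\in\mathcal C^k$. The payoff is the number of examples at which $0$ is pivotal.

Against a mixed strategy $\mu$, the minimizer can play $k$ independent draws from $\mu$. The $k+1$ classifiers are then exchangeable, so $0$ is pivotal at each example with probability at most $w/(k+1)$. The minimax theorem gives $\nu$. ∎

**Proof of Theorem 2(a).** We may assume $w\zeta\le1/4$, since the bound is otherwise trivial. Then $k=\lfloor\frac12\sqrt{w/\zeta}\rfloor$. First let $\mathcal G$ be finite.

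*Scores.* Give a classifier the score $1$, $0$ or $-1$ at $(z,y)$ according as it is correct, rejects, or is wrong. Define the *guaranteed score* of a committee from the scores of its members:

- for an outer-fixed menu, it is $-1$ if some member is wrong, and the largest member score otherwise;
- for an inner-fixed menu, it is $1$ if all members are correct, $-1$ if all are wrong, and $0$ otherwise.

In both cases, the score of the committee's vote is at least its guaranteed score.

*Witnesses.* Fix $g\in\mathcal G$ and a sample $S$ of size $N$ that is good for $g$. Let $B$ be the set of $i$ such that $g$ beats $\hat f_{-i}$ at example $i$.

For each $i\in B$, choose a requirement $(I_i,O_i)\in\mathcal M(x_i)$ met by $g$ and failed by $\hat f_{-i}$. Choose a witness $(z_i,\theta_i)$ of this failure. That is, either $z_i\in I_i$ and $\theta_i=1$, or $z_i\in O_i$ and $\theta_i=0$, and the score of $\hat f_{-i}$ at $(z_i,y_i)$ is below $\theta_i$.

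Draw a uniform $T\subseteq[N]$ and a committee from $\nu(S_T)$. For $i\in B$, let $X_i$ indicate that the guaranteed score at $(z_i,y_i)$ is below $\theta_i$. Set $X_i=0$ outside $B$.

The vector $X$ is determined by where each of the $k$ members is correct and where it is wrong. Sauer's lemma and (1) therefore give $\log\Pi\le2kN\psi$.

*Omitted examples.* Conditioned on $i\notin T$, the committee has exactly the distribution that defines $\hat f_{-i}$. If $\hat f_{-i}$ is not correct at a point, the committee is not correct there with probability at least $1/2$. The same holds for being wrong. Hence

$$\mathbb E\sum_{i\notin T}X_i\ge|B|/4 .$$

*Retained examples.* Some member fails the base requirement on at most $kt$ examples of $S_T$. Consider any other $i\in T$ with $X_i=1$.

- For an outer-fixed menu, no member is wrong at $z_i$. So $\theta_i=1$, $z_i\in I_i$, and no member is correct at $z_i$.
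- For an inner-fixed menu, every member is correct on $I_i$. So $\theta_i=0$, $z_i\in O_i$, and every member is wrong at $z_i$.

In either case, $z_i$ shows that index $0$ is pivotal when $g_0=g$. Since $g$ is a candidate, Lemma 2 gives

$$\mathbb E\sum_{i\in T}X_i\le\frac{wN}{k+1}+kt .$$

Lemma 3 with $\kappa=1$, together with $t\le2\eta N+N\psi$, now yields

$$\frac{|B|}N\le\frac{8w}{k+1}+\frac{8kt}N+24k\psi\le\frac{8w}{k+1}+32k\zeta.\tag{12}$$

*Infinite classes.* A deterministic learner is a point of the compact product space

$$(\mathcal Y\cup\{\bot\})^{(\mathcal X\times\mathcal Y)^n\times\mathcal X}.$$

For fixed $g$ and $S$, the condition $i\in B$ is witnessed by one coordinate, so it is open. The learners satisfying $|B|/N\le8w/(k+1)+32k\zeta$ therefore form a closed set.

Consider these closed sets over all $g\in\mathcal G$ and all $S$ good for $g$. Any finitely many of them intersect, by running Algorithm 2 on a finite subclass with the same parameters. By compactness, one learner lies in all of them.

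Finally, for $g\in\mathcal G_\eta$, inequalities (2) and (12) give

$$\mathbb E\,\mathrm{Adv}(g,\hat f)\le\frac{8w}{k+1}+33k\zeta\le33\sqrt{w\zeta}.\qquad∎$$

**Proof of Theorem 2(b).** Run the learner of part (a) on $M=\lceil8\log(wn/\beta)\rceil$ independent samples. Let $\tilde f$ output a label when more than half of the copies output it, and reject otherwise. If more than half of the copies meet a requirement, so does $\tilde f$.

Call a requirement in $\mathcal M(x)$ *reliable* at $(x,y)$ if one copy meets it with probability at least $3/4$. This notion does not depend on the realized samples. By Hoeffding's inequality, $\tilde f$ fails a given reliable requirement with probability at most $e^{-M/8}$.

We claim that, at a fixed example, $\tilde f$ meets *all* reliable requirements with probability at least $1-we^{-M/8}$.

First take finitely many of them, and choose a minimal nonempty subfamily with the same union of free sets. If it has more than one member, minimality gives each free set a point lying in no other. So it has at most $w$ members. Meeting these implies meeting the whole finite family, and a union bound proves the claim in this case.

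Since $\mathcal X$ is countable, the union of all reliable free sets is the union of countably many of them. Continuity of probability then proves the claim in general.

Let $Z$ be the $\mathcal D$-mass of examples at which $\tilde f$ fails a reliable requirement. Then $\mathbb EZ\le\beta/n$, so $Z\le1/n$ with probability at least $1-\beta$.

If $g$ meets an unreliable requirement at an example, it beats one copy there with probability greater than $1/4$. For each $g\in\mathcal G_\eta$, part (a) shows that such examples have mass at most $132\sqrt{w\zeta}$. Therefore, simultaneously for all $g\in\mathcal G_\eta$,

$$\mathrm{Adv}(g,\tilde f)\le132\sqrt{w\zeta}+Z .$$

The result follows from $1/n\le\sqrt{w\zeta}$. ∎

### A.6 Proof of Theorem 3

Parts (a) and (b) reduce to the following game. A finite set $V$ of *sites* is divided into groups of size at most $w$. Each site $i$ has an example $b_i$ with label 0. Each group has an *anchor* example with label 1, and $a(i)$ denotes the anchor of site $i$.

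A known family $\mathcal C$ consists of subsets of $V$ that contain at most one site from each group. Each $C\in\mathcal C$ has a distribution $\mathcal D_C$ on the examples. The player sees $n$ draws from $\mathcal D_C$ for a hidden $C$, chooses $A\subseteq V$, and pays

$$\mathrm{cost}_C(A)=\sum_{i\in A}\mathcal D_C(b_i)+\sum_{i\in C\setminus A}\mathcal D_C(a(i)).$$

**Lemma 4.** *There is such a game with $\mathrm{VC}(\mathcal C)\le v$ and $\mathrm{cost}_C(C)\le\eta$ for all $C$, in which every player has*

$$\mathbb E\,\mathrm{cost}_C(A)-\mathrm{cost}_C(C)\ge2^{-14}\min\{1,\sqrt{w\zeta}\}$$

*for some $C$.*

*Proof.* We average over a uniform $C\in\mathcal C$.

**Case $\eta\ge\psi$.** Use $m=\max\{2,\lceil(w\eta)^{-1/2}\rceil\}$ groups of size $w$, and let $\mathcal C$ be the singletons. Give every $b_i$ mass $p=1/(2m^2w)\le\eta$. The anchors share the rest equally, so each has mass at least $1/(2m)$.

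This distribution does not depend on $C$. Every fixed $A$ has average cost at least

$$p|A|+\frac1{2m}\Big(1-\frac{|A|}{mw}\Big)=\frac1{2m}.$$

The average regret is at least $1/(2m)-p\ge1/(4m)\ge\frac18\min\{1,\sqrt{w\eta}\}$. This suffices because $\eta\ge\zeta/2$.

**Case $\eta<\psi$.** Let $J=\lfloor v/2\rfloor$, and let $q=2^s$ be the least power of two that is at least $256\sqrt{w/\psi}$. Since $\psi\le1$, we have $q\ge256$. Fix a set $D\subseteq\mathbb F_q$ of size $s$, and put $V=[J]\times D\times\mathbb F_q$.

A member of $\mathcal C$ consists of one *line* $\{(j,u,\mu_ju+\nu_j):u\in D\}$ in each block $j\in[J]$, with $\mu_j,\nu_j\in\mathbb F_q$. Distinct lines in a block share at most one site, so no three sites of a block are shattered. Thus $\mathrm{VC}(\mathcal C)\le2J\le v$.

Let $w'$ be the largest power of two not exceeding $\min\{w,q\}$. Split each column $\{j\}\times\{u\}\times\mathbb F_q$ into groups of size $w'$. Each $C$ meets each group at most once.

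Let $\mathcal D_\emptyset$ give every $b_i$ mass $p=\min\{1/(8n),1/(2|V|)\}$, and share the rest equally among the anchors. For any $C\subseteq V$, let $\mathcal D_C$ be $\mathcal D_\emptyset$ conditioned on avoiding $\{b_i:i\in C\}$. Under $\mathcal D_C$, each remaining $b_i$ has mass in $[p,2p]$, and each anchor has mass at least $w'/(2|V|)$. Also $\mathrm{cost}_C(C)=0$.

*A mixture bound.* Let $Q$ be a distribution. Let $E_1,\dots,E_m$ be disjoint events of equal probability $\pi\le s/(4n)$, with $m\ge q-1$. Let $\bar Q$ be the average of the product measures $Q(\cdot\mid E_l^c)^n$. Then

$$1+\chi^2(\bar Q\,\|\,Q^n)=\frac{(1-\pi)^{-n}}m+\frac{m-1}m\Big(\frac{1-2\pi}{(1-\pi)^2}\Big)^n\le\frac{\sqrt q}{q-1}+1.$$

Here we used $1-\pi\ge4^{-\pi}$, which holds because $\pi\le1/m\le1/2$. It follows that

$$\mathrm{TV}(\bar Q,Q^n)\le\tfrac12\sqrt{16/255}<\tfrac17.\tag{13}$$

*Testing one site.* Fix a site $i$, and condition on the union $C'$ of the lines in the other blocks.

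Given $i\in C$, the remaining line is uniform among the $q$ lines through $i$. These are disjoint outside $i$. By (13), the law of the sample is within $1/7$ of $\mathcal D_{C'\cup\{i\}}^n$.

Given $i\notin C$ and the slope, the line is uniform among $q-1$ disjoint lines. By (13) and averaging over slopes, the law of the sample is within $1/7$ of $\mathcal D_{C'}^n$.

These two reference laws are within $2np\le1/4$ of each other. Therefore

$$\Pr[i\in A\mid i\notin C]+\Pr[i\notin A\mid i\in C]\ge1-\tfrac27-\tfrac14>\tfrac13 .$$

Since $\Pr[i\in C]=1/q$, summing over sites gives

$$\mathbb E\,\mathrm{cost}_C(A)\ge\frac{|V|}3\min\Big\{\frac p2,\frac{w'}{2|V|q}\Big\}=\frac16\min\Big\{\frac{Jsq}{8n},\ \frac12,\ \frac{w'}q\Big\}.$$

*Evaluating the bound.* Put $r=n/v$. From $\psi=\log(er)/r\le2/\sqrt r$, we get

$$s\ge8+\tfrac12\log_2(1/\psi)\ge\tfrac14\log(er).$$

With $J\ge v/3$ and $q\ge256\sqrt{w/\psi}$, this gives $Jsq/(8n)\ge\sqrt{w\psi}$. From $q\le512\sqrt{w/\psi}$, we get $w'/q\ge\min\{1/2,\sqrt{w\psi}/1024\}$.

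The average regret is thus at least $\min\{1,\sqrt{w\psi}\}/6144$. This suffices because $\psi\ge\zeta/2$. ∎

**Proof of Theorem 3(a).** Take the game with $w=1$, and number its sites by integers. Place $a(i)$ at $10i$ and $b_i$ at $10i+3/2$.

Let $g_C$ label all these points correctly, give label 1 to $\mathcal N(a(i),1/2)$ for $i\in C$, and reject elsewhere. Its value at any point depends on the membership of at most one site in $C$. Hence $\{g_C\}$ has dimension at most $\mathrm{VC}(\mathcal C)$.

Let $\ell_C(r,x)=\mathbf 1\{r\le1/2\}$ when $x=a(i)$ for some $i\in C$, and $\ell_C(r,x)=\mathbf 1\{r=0\}$ otherwise. Then

$$L_1(g_C;\ell_C)=R_1^{\rm und}(g_C)=\mathrm{cost}_C(C).$$

Given $\hat f$, let $A=\{i:\hat f(10i+1/2)=1\}$. For $i\in A$, the example $b_i$ has loss one. For $i\in C\setminus A$, the example $a(i)$ has loss one. So $L_1(\hat f;\ell_C)\ge\mathrm{cost}_C(A)$, and Lemma 4 applies. ∎

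**Proof of Theorem 3(b).** Let $\mathcal X$ consist of the anchors and the points $b_i$. Set $\mathcal F(b_i)=\{\{b_i\}\}$. For an anchor $a$, let $\mathcal F(a)$ consist of $\{a\}$ and the sets $\{a,b_i\}$ with $a(i)=a$. This family has breadth at most $w$.

Let $g_C$ equal 0 on $\{b_i:i\notin C\}$ and 1 elsewhere. This class has dimension at most $\mathrm{VC}(\mathcal C)$. Let $U_C(a(i))=\{a(i),b_i\}$ for $i\in C$, and $U_C(x)=\{x\}$ at all other points. The clean error of $g_C$ and $R^{\rm rej}_{U_C}(g_C)$ both equal $\mathrm{cost}_C(C)$.

For $A=\{i:\hat f(b_i)\ne0\}$, we have $R^{\rm rej}_{U_C}(\hat f)\ge\mathrm{cost}_C(A)$. Lemma 4 applies again. ∎

**Proof of Theorem 3(c).** For each $m\ge2$, choose a point $a_m$, sets $W_{m,1},\dots,W_{m,m}\in\mathcal F(a_m)$, and points $B_m=\{b_{m,1},\dots,b_{m,m}\}$ such that $b_{m,i}\in W_{m,j}$ exactly when $i=j$. The sets $B_m$ can be made pairwise disjoint: at each step, start from a larger system and discard the points already used. Since $a_m$ lies in every $W_{m,j}$, it is not in $B_m$.

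Let $g_{m,j}$ equal 0 on $B_m\setminus\{b_{m,j}\}$ and 1 elsewhere. A shattered set must lie in one $B_m$, and three points of $B_m$ never receive exactly one zero. So the class has dimension at most two.

Fix $m$ and drop it from the subscripts. Let $\mathcal D_j$ give mass $1/(2m)$ to each $(b_i,0)$ with $i\ne j$, and the rest to $(a,1)$. Let $U_j(a)=W_j$, and $U_j(x)=\{x\}$ elsewhere. Then $R_{U_j}^{\rm rej}(g_j)=0$ under $\mathcal D_j$.

For any $f$, put $A=\{i:f(b_i)\neq0\}$. Its error under $(\mathcal D_j,U_j)$ is at least

$$\frac{|A\setminus\{j\}|}{2m}+\frac12\,\mathbf 1\{j\notin A\}.$$

This quantity lies in $[0,1]$, and its average over $j$ is at least $1/2-1/(2m)$.

Let $\mathcal D_0$ give mass $1/(2m)$ to every $(b_i,0)$ and mass $1/2$ to $(a,1)$. Each $\mathcal D_j^n$ is within $n/(2m)$ of $\mathcal D_0^n$ in total variation. So for some $j$, the learner's expected error is at least $1/2-(n+1)/(2m)$. Taking $m\ge3(n+1)$ completes the proof. ∎
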